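# Distribution-Free Bootstrap Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimation layer that feeds an optimization layer has to report how wrong its estimate may be. The usual report is an ambiguity set designed to contain the distribution of the estimation error. We show that it is enough, and much cheaper, to dominate this distribution. For fixed-design regression with exchangeable errors, a slightly stretched bootstrap of the leave-one-out residuals exceeds, in convex order and with prescribed probability, the law of the least squares error given the unordered errors. One bootstrap distribution therefore bounds all convex risks simultaneously. The guarantee holds in finite samples, has explicit constants, assumes neither moments nor symmetry, and allows the number of parameters $p$ to be proportional to the sample size $n$. It gives safety at the true parameter for data-dependent decisions, and it extends to the cross-validated residuals of any learning algorithm. The Wasserstein radius it requires is smaller, by a factor of order $\sqrt{n/\ln n}$, than the worst-case radius of any containing ball.

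## 1. Introduction

In a layered decision architecture, the optimization layer sees the data only through what the estimation layer passes on. Summers and Kamgarpour [1] proposed passing on a Wasserstein ball around a residual bootstrap distribution, with a radius large enough to contain the true sampling distribution. Their radius involves unknown tail constants and decays very slowly when there are many parameters, so they recommend tuning it in practice. This leaves open whether the bootstrap can supply a safety guarantee that is computable from the data.

Classical theory is not encouraging. It is asymptotic [2], and the residual bootstrap is inconsistent and anti-conservative when $p/n$ does not vanish [3, 4]. LePage and Podgórski [5] removed moment conditions by permuting residuals and conditioning on the unordered errors. We adopt both devices, but their approximation also needs $p/n$ to be small.

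Finite-sample methods exist for symmetric noise [6] and for exchangeable noise [7–10]. They invert a test for a prescribed statistic and do not produce one distribution that serves every later decision problem. Non-asymptotic resampling bounds are known for mean vectors [11] and, up to unobserved remainder terms, for black-box regression under symmetric noise [12]. In distributionally robust optimization, ambiguity sets built on residuals are studied in [13]. Radii too small to contain the true law are justified in [14] for direct samples and prescribed loss classes. Both works use tail conditions.

We start from a familiar observation: a leave-one-out residual is the true error plus a term that does not involve that error [4]. It should therefore be more dispersed than the error, much as the jackknife overestimates variance on average [15]. The difficulty is to prove this for the realized, mutually dependent residuals, for all convex functions at once, and with no information about tails.

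The paper makes four contributions:

1. We prove that the leave-one-out residuals, after an explicit correction, majorize the unobserved errors. If the leverages are bounded away from one, the correction has relative size $O(\sqrt{p\ln n}/n)$. To our knowledge, this is the first finite-sample, distribution-free guarantee for a residual bootstrap that covers all convex functionals.
2. We prove a corresponding result for the cross-validated residuals of an arbitrary learner.
3. We obtain a convex program all of whose feasible points are safe for the true parameter.
4. We bound the resulting conservatism. For smooth losses it has order $p/n$, which is minimax optimal for $\ln^2 n\le p\le n/8$.

Section 2 describes the interface. Section 3 states the domination bounds, and Section 4 derives the safety guarantees. Section 5 determines their price, and Section 6 concludes. The longer proofs are in the Appendix.

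## 2. A Domination Interface between Data and Decisions

### 2.1. Statistical Estimation with Exchangeable Errors

Consider the model
$$y=\mu\mathbf 1+X\beta+\varepsilon,$$
where $n\ge4$ and $X\in\mathbf R^{n\times p}$ is a fixed matrix of rank $p$ with centered columns. A vector is *centered* if its entries sum to zero.

**Assumption 1.** The distribution of $\varepsilon$ is invariant under permutations of its entries.

This includes iid errors from any distribution. The intercept $\mu$ is not identified under Assumption 1, and our results concern $\beta$. Put
$$G=(X^TX)^{-1}X^T,\qquad H=XG,\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^T,\qquad M=J-H.$$
The least squares estimate $\hat\beta=Gy$ has error $\hat\beta-\beta=Gz$, where $z=J\varepsilon$. On the parameter space we use the norm $\|\Delta\|_X=\|X\Delta\|$ and its dual $\|c\|_*=(c^T(X^TX)^{-1}c)^{1/2}$. Unmarked norms are Euclidean.

Let $\pi$ be a uniformly random permutation matrix. For a centered vector $v$, let $\Phi(v)$ be the law of $G\pi v$, and let $s(v)=\|v\|/\sqrt{n-1}$. Since $\mathbf E(\pi v)(\pi v)^T=s(v)^2J$, the law $\Phi(v)$ has mean zero and satisfies
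$$\operatorname{Cov}_{\Phi(v)}(\Delta)=s(v)^2(X^TX)^{-1},\qquad \mathbf E_{\Phi(v)}\|\Delta\|_X^2=p\,s(v)^2.\tag{1}$$

Given the unordered errors, $\hat\beta-\beta$ has exactly the law $\Phi(z)$. This unknown law is our target. Without tail assumptions one cannot bound unconditional expected losses [16], but $\Phi(z)$ is enough for an unconditional safety guarantee.

### 2.2. Optimization with Convex Risk Constraints

The decision layer would like to solve
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f_0(x)\qquad\text{subject to}\quad g_j(x,\beta)\le0,\quad j=1,\dots,m.\tag{2}$$
Here $f_0$ and $\mathcal X$ are convex, and each $g_j$ is affine in each argument. Thus
$$g_j(x,\hat\beta-\Delta)=g_j(x,\hat\beta)-c_j(x)^T\Delta$$
for an affine map $c_j$. We measure risk by the conditional value at risk [17] at level $\gamma\in(0,1)$,
$$\mathbf{CVaR}^P_\gamma(\phi)=\min_\tau\Big\{\tau+\tfrac1\gamma\mathbf E_P(\phi-\tau)_+\Big\}.$$
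It is monotone and sublinear in $\phi$, and $\phi$ exceeds it with probability at most $\gamma$.

### 2.3. Bootstrapping Predicted Residuals

The normalized leverages are $h_i=\frac n{n-1}H_{ii}\in[0,1]$. Suppose that $h=\max_ih_i<1$, and put $D=\operatorname{diag}(1/(1-h_i))$. We resample, without replacement, the entries of
$$e=JDMy.\tag{3}$$
Up to the factor $(n-1)/n$, these are the centered leave-one-out prediction errors. The bootstrap distribution is $\Phi(e)$.

The design enters our bounds through two computable numbers. With $\omega_i=h_i/(1-h_i)$ and $A=J-DM$, they are
$$\kappa=\frac1n\max\Big\{\sum_i\omega_i,\ \|M\omega\|^2\Big\},\qquad \alpha=\max_{i,j}|(JA)_{ij}|.$$
Since $\sum_ih_i=np/(n-1)$, we have
$$\kappa\le\frac{p}{(n-1)(1-h)^2}\le\frac h{(1-h)^2}.$$
If all leverages are equal, then $\kappa=p/(n-1-p)$.

### 2.4. Dominating Ambiguity Sets

We say that $Q$ *dominates* $P$, and write $P\preceq Q$, if $\mathbf E_P\phi\le\mathbf E_Q\phi$ for every convex $\phi$. In that case $\mathbf{CVaR}^P_\gamma(\phi)\le\mathbf{CVaR}^Q_\gamma(\phi)$ for every convex $\phi$ and every $\gamma$.

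Let $v^\downarrow$ be $v$ sorted in nonincreasing order, and let $L_k(v)$ be the sum of its $k$ largest entries. For centered vectors, $v$ *majorizes* $u$, written $u\prec v$, if $L_k(u)\le L_k(v)$ for all $k$. Equivalently, $u$ is a convex combination of permutations of $v$ [18]. By Jensen's inequality, $u\prec v$ implies $\mathbf E\phi(\pi u)\le\mathbf E\phi(\pi v)$ for all convex $\phi$. In particular, $\|u\|\le\|v\|$ and $\Phi(u)\preceq\Phi(v)$.

For a relative radius $r\ge0$, we consider two interfaces. The first is the ball
$$\mathcal P=\{P:\ d_2(P,\Phi(e))\le r\sqrt p\,s(e)\},$$
where $d_2$ is the 2-Wasserstein distance for $\|\cdot\|_X$. The second is the single distribution $\Phi(\tilde e)$ built on the *stretched residuals*
$$\tilde e=e^\downarrow+r\|e\|\chi,\qquad \chi_k=\psi_k-\psi_{k-1},\qquad\psi_k=\sqrt{k(n-k)/n}.$$
Since $\psi$ is concave and symmetric, $\chi$ is nonincreasing, $\chi_{n+1-k}=-\chi_k$, and $0\le\chi_k\le k^{-1/2}$ for $k\le n/2$. Hence $\|\chi\|^2\le2(1+\ln n)$. It remains to choose $r$ so that these interfaces dominate $\Phi(z)$.

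## 3. Finite-Sample Domination Bounds in Bootstrap Regression

Our main result gives a radius that depends only on the design and the confidence level.

**Theorem 1 (Finite-Sample Domination).** *Suppose that Assumption 1 holds and $h<1$. For $\delta\in(0,1)$, let $\theta$ be either of*
$$\theta_1=\sqrt{\frac{4\kappa(2+\ln n)}{(n-3)\delta}},\qquad\theta_2=28\,\alpha\,(1+\ln n)\ln\frac{8n^2}\delta.$$
*Suppose that $\theta<1$, and set $r=\theta/(1-\theta)$. Then with probability at least $1-\delta$,*
$$z\prec e+b\quad\text{for some centered }b\text{ with }\|b\|\le r\|e\|.\tag{4}$$
*Whenever (4) holds:*

*(i) the ball $\mathcal P$ contains a distribution that dominates $\Phi(z)$;*

*(ii) $z\prec\tilde e$, and therefore $\Phi(z)\preceq\Phi(\tilde e)$.*

The proof lists the differences $z_i-e_i$ in the order of the unobserved errors and shows that only their monotone trend can spoil majorization. After decoupling, an identity for isotonic regression [19] shows that this trend has about $\ln n$ degrees of freedom, whatever the error distribution.

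**Remark.** For fixed $\delta$ and $h$ bounded away from one, $\theta_1=O(\sqrt{p\ln n}/n)$. This tends to zero even when $p$ is proportional to $n$. For equal leverages, the theorem applies as soon as $n-1-p>4(2+\ln n)/\delta$.

The bound $\theta_2$ allows very small $\delta$ when the off-diagonal entries of $H$ are small. It can be replaced by a quantile of a statistic whose law depends only on $X$ and can be simulated (Proposition 2).

Two features of the theorem cannot be removed.

- *The scaling of the residuals.* Take equal leverages and a randomly placed unit error. Then $\max_i(My)_i=(1-h)\max_iz_i$. The customary factor $(1-h)^{-1/2}$ would therefore need a correction of order $p/n$.
- *A lower limit on $\delta$ for general designs.* Let $X$ consist of the centered indicators of $p<n/2$ disjoint pairs of rows, and place two unit errors at random. With probability $p/\binom n2$ they fall in one pair, and then $e=0\ne z$. So (4) fails for every $r$ when $\delta<p/\binom n2$, while $\theta_1<1$ once $\delta$ exceeds a constant multiple of $p\ln n/n^2$.

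With a somewhat larger radius, the linear model can be dropped. This also covers leverages equal to one and models with more parameters than observations.

**Theorem 2 (Arbitrary Estimation Layers).** *Let $y=f+\varepsilon$, where $f\in\mathbf R^n$ is fixed and Assumption 1 holds. Fix a partition of the rows into $K$ folds, each of size at least $n_0\ge2$. For each fold $I$, let $\hat f_I$ be any measurable function of the responses outside $I$. Let $e$ be $y-\hat f$, centered within each fold. If*
$$\theta=\sqrt{\frac{K(1+\ln n)}{(n_0-1)\delta}}\le\frac12,$$
*then (4) holds with $r=2\theta$ with probability at least $1-\delta$. On this event, $z\prec\tilde e$.*

The learner need not be accurate or stable. A poor learner makes the bound conservative but does not invalidate it.

## 4. Finite-Sample Safety Guarantee and Tractable Formulation

By Theorem 1(i), a worst-case convex risk constraint over $\mathcal P$ implies the same constraint under $\Phi(z)$. For the constraints in (2), the factor $\sqrt p$ in the radius is not needed.

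**Corollary 1 (Simultaneous Risk Bounds).** *In the setting of Theorem 1, write $\phi_{j,x}(\Delta)=g_j(x,\hat\beta-\Delta)$. With probability at least $1-\delta$, for all $x$, $j$ and $\gamma$,*
$$\mathbf{CVaR}^{\Phi(z)}_\gamma(\phi_{j,x})\le\mathbf{CVaR}^{\Phi(e)}_\gamma(\phi_{j,x})+\frac{r\,s(e)}{\sqrt\gamma}\|c_j(x)\|_*.$$

*Proof.* By (4), the left side is at most the same risk under $\Phi(e+b)$. By (1), the extra term $V=-c_j(x)^TG\pi b$ has second moment $s(b)^2\|c_j(x)\|_*^2$. Now use subadditivity and $\mathbf{CVaR}_\gamma(V)\le(\mathbf EV^2/\gamma)^{1/2}$. ∎

An optimizer may exploit the realized estimation error, so safety at the true parameter needs a margin that is uniform over decisions. Define
$$T(\Delta)=\sup\Big\{\frac{(-c_j(x)^T\Delta)_+}{\|c_j(x)\|_*}:\ x\in\mathcal X,\ j\le m,\ c_j(x)\ne0\Big\}.$$
This function is sublinear, and $0\le T(\Delta)\le\|\Delta\|_X$. For each $j$, the supremum is the length of a projection onto a convex cone, so $T$ can be evaluated by $m$ convex programs.

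**Theorem 3 (Safety at the True Parameter).** *In the setting of Theorem 1, let $\hat t=\mathbf{CVaR}^{\Phi(\tilde e)}_\gamma(T)$. With probability at least $1-\gamma-\delta$, every feasible point of the convex program*
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f_0(x)\qquad\text{subject to}\quad g_j(x,\hat\beta)+\hat t\,\|c_j(x)\|_*\le0,\quad j=1,\dots,m,$$
*is feasible for (2). The same holds with probability at least $1-\gamma-2\delta$ if $\hat t$ is replaced by*
$$\tau+\frac1{\gamma N}\sum_{i=1}^N\big(T(\Delta^{*i})-\tau\big)_++\frac{s(\tilde e)}\gamma\sqrt{\frac p{N\delta}},$$
*where the $\Delta^{*i}$ are independent draws from $\Phi(\tilde e)$ and $\tau$ is chosen before they are drawn.*

*Proof.* The number $t_0=\mathbf{CVaR}^{\Phi(z)}_\gamma(T)$ depends only on the unordered errors. Conditioning on them gives $P(T(\hat\beta-\beta)>t_0)\le\gamma$. Theorem 1 gives $P(t_0>\hat t)\le\delta$. Outside these two events,
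$$g_j(x,\beta)\le g_j(x,\hat\beta)+\hat t\,\|c_j(x)\|_*\quad\text{for all }x\in\mathcal X\text{ and all }j.$$
For the second claim, (1) gives $\operatorname{Var}(T-\tau)_+\le\mathbf ET^2\le p\,s(\tilde e)^2$ under $\Phi(\tilde e)$. By Chebyshev's inequality, the displayed quantity is at least $\hat t$ with conditional probability at least $1-\delta$. ∎

The number of resamples thus needs to grow only linearly in $p$. The same reasoning gives a fully observable error bound for nonlinear estimators. It requires exchangeability, which [12] does not, but it has no unobserved remainder terms.

**Corollary 2 (Constrained Least Squares).** *In the setting of Theorem 2, suppose that $f$ lies in a closed convex set $\mathcal C$ that is invariant under adding constants. Let $\bar f$ be the projection of $y$ onto $\mathcal C$, and define*
$$W_t(v)=\sup\{v^Tu:\ u\in J(\mathcal C-\mathcal C),\ \|u\|\le t\},\qquad t(v)=\inf\{t>0:\ \mathbf{CVaR}_\gamma(W_t(\pi v))\le t^2\}.$$
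*Then $\|J(\bar f-f)\|\le t(\tilde e)$ with probability at least $1-\gamma-\delta$.*

*Proof.* Let $u=J(\bar f-f)$. Since $\bar f-u\in\mathcal C$, optimality of $\bar f$ gives $\|u\|^2\le z^Tu$. If $\|u\|>t$, then testing with $tu/\|u\|$ gives $W_t(z)>t^2$.

Condition on the unordered errors. For each $t$ in the set defining $t(z)$, the event $W_t(z)>t^2$ has probability at most $\gamma$. Taking the infimum gives $P(\|u\|>t(z))\le\gamma$. Finally, each $W_t$ is convex, so $z\prec\tilde e$ implies $t(z)\le t(\tilde e)$. ∎

## 5. The Price of the Guarantee

We now compare the stretched bootstrap with an oracle that knows $\Phi(z)$.

**Theorem 4 (Upper Bounds on Conservatism).** *In Theorem 1, take $\theta=\theta_1$ and suppose that $\theta\le1/2$.*

*(i) Let $\lambda=(1+r\|\chi\|)^2(1+2\theta+\kappa/\delta)-1$. With probability at least $1-3\delta$, for every convex $\phi$ and symmetric $Q$ such that $\frac12\Delta^TQ\Delta-\phi(\Delta)$ is convex,*
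$$0\le\mathbf E_{\Phi(\tilde e)}\phi-\mathbf E_{\Phi(z)}\phi\le\tfrac12\lambda\,s(z)^2\operatorname{tr}\big(Q(X^TX)^{-1}\big).$$

*(ii) Suppose that the errors are iid with $\mathbf E\exp(t\varepsilon_i)\le\exp(\nu^2t^2/2)$ for all real $t$. Let $\zeta\sim N(0,I_n)$. With probability at least $1-\delta$, for every sublinear $T$ and every $\gamma$,*
$$\mathbf{CVaR}^{\Phi(\tilde e)}_\gamma(T)\le\mathbf{CVaR}^{\Phi(z)}_\gamma(T)+\frac{C\nu\sqrt h}{\delta(1-h)^{3/2}}\,\mathbf{CVaR}_\gamma\big(T(G\zeta)\big),$$
*where $C$ is an absolute constant.*

For fixed $\delta$ and $h$ bounded away from one, $\lambda=O(p/n+\sqrt p\,\ln n/n)$, which is $O(p/n)$ when $p\ge\ln^2n$. In part (ii), the extra margin is a fraction $O(\sqrt h)$ of the margin for Gaussian noise, however many directions the constraints involve. The procedure does not use $\nu$.

As an example, take the constraints $x_j\le\beta_j$ for $j=1,\dots,p$. Then $T$ is a maximum of $p$ standardized coordinates, and the margin is $O_P(\nu\sqrt{\ln p})$ even for $p$ proportional to $n$. A confidence ellipsoid for $\beta$ gives a margin of order $\sqrt p$.

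**Theorem 5 (Lower Bounds for Every Interface).** *Let $25\le p\le n/8$ and $\delta\le1/50$. There is a design with $h<1/2$ for which the following hold. Here "valid" means correct with probability at least $1-\delta$ for all $\mu$, $\beta$ and exchangeable errors.*

*(i) For any valid upper bound on $\mathbf E_{\Phi(z)}(\Delta_1)_+^2$, there is a model in which it overshoots by at least $\frac p{4n}s(z)^2$ with probability at least $1/50$.*

*(ii) For any valid $d_2$-ball containing $\Phi(z)$, with data-dependent center and radius, there is a model in which the radius is at least $\frac p{\sqrt{2n}}s(z)$ with probability at least $1/50$.*

For this design $(X^TX)^{-1}_{11}\le1$, so part (i) matches Theorem 4(i) in order for fixed small $\delta$. Part (ii) should be compared with the radius of $\mathcal P$, which is $O(\frac pn\sqrt{\ln n})\,s(e)$.

## 6. Conclusions

A bootstrap does not need to estimate the sampling distribution consistently in order to certify a decision. The stretched leave-one-out bootstrap dominates the conditional law of the estimation error in finite samples, so one distribution can be passed to any decision layer with convex risks. The guarantee is tied to exchangeability and does not cover heteroscedastic errors or closed-loop data. We have not optimized the constants or the logarithmic factors.

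## Appendix

The proofs involve three centered vectors and their distributions in parameter space.

| Vector | Meaning | Observed | Distribution |
|---|---|---|---|
| $z$ | centered errors | no | $\Phi(z)$ |
| $e$ | predicted residuals | yes | $\Phi(e)$ |
| $\tilde e$ | stretched residuals | yes | $\Phi(\tilde e)$ |

For a permutation $\sigma$, write $v_\sigma=(v_{\sigma(i)})_i$. In any dimension, let $\Pi$ be the Euclidean projection onto the cone of nonincreasing vectors. We use three standard properties:

- $\|\Pi v\|$ is the supremum of $u^Tv$ over nonincreasing $u$ with $\|u\|\le1$.
- The vector $v-\Pi v$ is orthogonal to $\Pi v$ and has a nonpositive inner product with every nonincreasing vector.
- $\Pi J=J\Pi$.

We also use the following identity.

**Theorem 6 (Corollary 3.1 in [19]).** *If $\eta\in\mathbf R^q$ is exchangeable with finite second moments, then*
$$\mathbf E\|\Pi\eta\|^2=\sum_{k=1}^q\mathbf E\Big(\frac1k\sum_{i\le k}\eta_i\Big)^2.$$

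The first step is deterministic. Related descriptions of the distance to majorization appear in weak optimal transport [20].

**Lemma 1.** *Let $z$ and $e$ be centered, let $z_\sigma=z^\downarrow$, and define $b$ by $b_\sigma=\Pi((z-e)_\sigma)$. Then $b$ is centered and $z\prec e+b$.*

*Proof.* The vector $(z-e-b)_\sigma$ has a nonpositive inner product with $\pm\mathbf 1$, so $b$ is centered. It also has a nonpositive inner product with the indicator of $\{1,\dots,k\}$. Hence $L_k(z)\le\sum_{i\le k}(e+b)_{\sigma(i)}\le L_k(e+b)$. ∎

Next we record what the leave-one-out scaling achieves.

**Lemma 2.** *The matrix $A$ has zero diagonal and $A\mathbf 1=0$. Moreover, $\|A\|_F^2\le(n-1)\kappa$ and $\|A^T\mathbf 1\|^2\le n\kappa$. The residuals (3) satisfy $z-e=JAz$.*

*Proof.* We have $M_{ii}=\frac{n-1}n(1-h_i)$, so $A_{ii}=0$. Both $J$ and $M$ annihilate $\mathbf 1$. Since $J^2=J$ and $JM=M^2=M$, row $i$ of $A$ has squared norm
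$$\frac{n-1}n\Big(1-2+\frac1{1-h_i}\Big)=\frac{n-1}n\,\omega_i.$$
Also $A^T\mathbf 1=-M(\mathbf 1+\omega)=-M\omega$. Finally, $My=Mz$, so $e=J(J-A)z$. ∎

The zero diagonal permits decoupling by a random subset, a standard device for quadratic forms [21, Section 6.1].

**Proposition 1.** *Let $v$ be fixed, let $\sigma$ be a uniform permutation, and put $\xi_i=\sum_jA_{\sigma(i)\sigma(j)}v_j$. Then*
$$\mathbf E\|\Pi\xi\|^2\le\frac{4\kappa(2+\ln n)}{n-3}\|v\|^2,$$
*and the same bound holds for $-\xi$.*

*Proof.* Let $I$ contain each index independently with probability $1/2$, independently of $\sigma$. For $i\in I$, put $\eta_i=\sum_{j\notin I}A_{\sigma(i)\sigma(j)}v_j$.

Let $u$ be nonincreasing with $\|u\|\le1$. Its restriction $u_I$ is nonincreasing, and $\mathbf E_I\|u_I\|^2\le1/2$. Since $A$ has zero diagonal,
$$u^T\xi=4\,\mathbf E_I[u_I^T\eta]\le4\,\mathbf E_I\big[\|u_I\|\,\|\Pi\eta\|\big]\le\big(8\,\mathbf E_I\|\Pi\eta\|^2\big)^{1/2}.$$
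Taking the supremum over $u$ gives
$$\|\Pi\xi\|^2\le8\,\mathbf E_I\|\Pi\eta\|^2.\tag{5}$$

Now fix $I$ and let $V=\sum_{j\notin I}v_j^2$. The vector $\eta$ is exchangeable, because composing $\sigma$ with a permutation of $I$ preserves the law of $\sigma$. For distinct $i,i'\in I$, Theorem 6 gives
$$\mathbf E\|\Pi\eta\|^2\le(1+\ln n)\,\mathbf E\eta_i^2+(n-1)(\mathbf E\eta_i\eta_{i'})_+,\tag{6}$$
where terms are omitted if $I$ is too small to define them.

To compute these moments, we use the following identity for $a,a',x\in\mathbf R^q$, in which bars denote averages:
$$\mathbf E(a^T\pi x)(a'^T\pi x)=(a^Ta'-q\bar a\bar a')\frac{\|x-\bar x\mathbf 1\|^2}{q-1}+q^2\bar a\bar a'\bar x^2.$$
Below, $x$ is $v$ with its entries in $I$ set to zero and the conditioned positions deleted. Thus $\|x\|^2=V$.

First condition on $\sigma(i)=k$. Then $q=n-1$, and $a=a'$ is row $k$ of $A$ without its diagonal entry, so $\bar a=0$. Averaging over $k$ gives
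$$\mathbf E\eta_i^2\le\frac{\|A\|_F^2V}{n(n-2)}\le\frac{\kappa V}{n-3}.$$

Next condition on $\sigma(i)=k$ and $\sigma(i')=l$. Then $q=n-2$, $q\bar a=-A_{kl}$, $q\bar a'=-A_{lk}$, and $a^Ta'=(AA^T)_{kl}$. Summing over $k\ne l$ gives
$$n(n-1)\,\mathbf E\eta_i\eta_{i'}=\Big(\|A^T\mathbf 1\|^2-\|A\|_F^2-\frac{\operatorname{tr}A^2}{n-2}\Big)\frac{\|x-\bar x\mathbf 1\|^2}{n-3}+\bar x^2\operatorname{tr}A^2.$$
We have $|\operatorname{tr}A^2|\le\|A\|_F^2$ and $V=\|x-\bar x\mathbf 1\|^2+(n-2)\bar x^2$. By Lemma 2, the right side is therefore at most $n\kappa V/(n-3)$.

So (6) is at most $\kappa V(2+\ln n)/(n-3)$. Combining this with (5) and $\mathbf E_IV=\|v\|^2/2$ proves the bound. The argument applies equally to $-A$. ∎

For the second radius, put $B=JA$ and $S_k=\{\sigma(1),\dots,\sigma(k)\}$. Define
$$\Gamma_{kl}=\mathbf 1_{S_k}^TB\,\mathbf 1_{S_l},\qquad\Theta=\|\chi\|^2\max_{1\le k,l<n}\frac{|\Gamma_{kl}|}{\psi_k\psi_l}.$$

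**Proposition 2.** *In Proposition 1, suppose that $v$ is centered and nonincreasing. Then $\|\Pi J\xi\|\le\Theta\|v\|$. The law of $\Theta$ depends only on $X$, and $P(\Theta>\theta_2)\le\delta$.*

*Proof.* The rows and columns of $B$ sum to zero. For $u=\Pi J\xi$, summation by parts gives
$$\|u\|^2=u^TJ\xi=\sum_{k,l<n}(u_k-u_{k+1})(v_l-v_{l+1})\Gamma_{kl}\le\Theta\,\frac{(u^T\chi)(v^T\chi)}{\|\chi\|^2}\le\Theta\|u\|\|v\|.$$

For the tail bound, put $\ell=\ln(8n^2/\delta)$ and $k^*=\min(k,n-k)$. Consider a sum of $k$ draws without replacement from $q$ numbers in $[-a,a]$. By Hoeffding's inequality [22], applied to the sample or its complement, this sum is within $a\sqrt{2\ell\min(k,q-k)}$ of its mean except with probability $2\exp(-\ell)$. The three steps below discard at most $4n^2$ events of this probability, for a total of at most $\delta$.

*Step 1.* Applying the inequality to each row and column of $B$ gives
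$$\|B\mathbf 1_{S_k}\|_\infty,\ \|B^T\mathbf 1_{S_k}\|_\infty\le\alpha\sqrt{2\ell k^*}\qquad\text{for all }k.\tag{7}$$

*Step 2.* With $w=(B+B^T)\mathbf 1_{S_i}$ and $\Gamma_{00}=0$, we have
$$\Gamma_{i+1,i+1}-\Gamma_{ii}=w_{\sigma(i+1)}+B_{\sigma(i+1)\sigma(i+1)}.$$
Given $\sigma(1),\dots,\sigma(i)$, the term $w_{\sigma(i+1)}$ has mean $-2\Gamma_{ii}/(n-i)$. Hence
$$\Gamma_{i+1,i+1}=\Big(1-\frac2{n-i}\Big)\Gamma_{ii}+Y_{i+1}+B_{\sigma(i+1)\sigma(i+1)},$$
where the $Y_i$ are martingale differences. For $k\le n/2$, this expresses $\Gamma_{kk}$ as a sum of the terms $Y_i+B_{\sigma(i)\sigma(i)}$, $i\le k$, with deterministic weights in $[0,1]$.

Replace $Y_{i+1}$ by zero whenever the bound in (7) fails for $S_i$. Each difference then lies conditionally in an interval of length $4\alpha\sqrt{2\ell k}$. The Azuma–Hoeffding inequality gives $|\Gamma_{kk}|\le4\alpha\ell k+\alpha k$ on (7), except with probability $2\exp(-\ell)$. Passing to complements handles $k>n/2$. Thus $|\Gamma_{kk}|\le5\alpha\ell k^*$ for all $k$.

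*Step 3.* Let $k\ne l$. Transposing $B$ if necessary, assume that $k^*\le l^*$. Given $S_k$, the set $S_l$ is obtained by adding or deleting a uniformly random subset. The conditional mean of $\Gamma_{kl}$ is $\frac{n-l}{n-k}\Gamma_{kk}$ if $l>k$, and $\frac lk\Gamma_{kk}$ if $l<k$. Hoeffding's inequality and (7) bound the deviation by $2\alpha\ell\sqrt{k^*l^*}$. Therefore
$$|\Gamma_{kl}|\le7\alpha\ell\sqrt{k^*l^*}\le14\alpha\ell\,\psi_k\psi_l.$$
The claim follows from $\|\chi\|^2\le2(1+\ln n)$. ∎

We can now assemble the main proof.

*Proof of Theorem 1.* Let $\sigma$ sort $z$, with ties broken at random. By Assumption 1, $\sigma$ is uniform given $v=z^\downarrow$. Lemma 2 gives $(z-e)_\sigma=J\xi$. Lemma 1 then gives a centered $b$ with $z\prec e+b$ and
$$\|b\|=\|\Pi J\xi\|\le\|\Pi\xi\|.$$
So $\|b\|\le\theta\|z\|$ with probability at least $1-\delta$. For $\theta_1$ this follows from Proposition 1 and Markov's inequality. For $\theta_2$, or for the $(1-\delta)$-quantile of $\Theta$, it follows from Proposition 2.

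On this event, $\|z\|\le\|e+b\|\le\|e\|+\theta\|z\|$. Hence $\|z\|\le\|e\|/(1-\theta)$, which proves (4).

For (i), $\Phi(e+b)$ dominates $\Phi(z)$. Coupling through a common permutation and using (1) gives $d_2(\Phi(e+b),\Phi(e))\le\sqrt p\,s(b)\le r\sqrt p\,s(e)$.

For (ii), the centered indicator of a set of size $k$ has norm $\psi_k$. Therefore
$$L_k(z)\le L_k(e)+L_k(b)\le L_k(e)+r\|e\|\psi_k=L_k(\tilde e).\qquad∎$$

*Proof of Theorem 2.* Write $z=z'+w$, where $z'$ is centered within each fold and $w$ is constant on each fold. Interpret $0/0$ as zero. The ratio $a_0=\|w\|/\|z\|$ satisfies $\mathbf Ea_0^2\le(K-1)/(n-1)$.

For a fold $I$ of size $q$, the vector $\xi=z'_I-e_I$ is the centered version of $\hat f_I-f_I$. Condition on the errors outside $I$ and on the unordered errors in $I$. Then $\xi$ is fixed, and the permutation $\sigma$ that sorts $z'_I$ is uniform. For $a_I=\|\Pi\xi_\sigma\|/\|\xi\|$, Theorem 6 gives
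$$\mathbf Ea_I^2\le\frac1{q-1}\sum_{k=1}^q\frac{q-k}{qk}\le\frac{\ln n}{n_0-1}.$$
By Markov's inequality, $a_0^2+\sum_Ia_I^2\le\theta^2\le1/4$ with probability at least $1-\delta$. We work on this event.

Lemma 1 gives $z'_I\prec e_I+b'_I$ with $\|b'_I\|=a_I\|\xi\|$. Since $(z'_I)_\sigma$ is nonincreasing,
$$\|e_I\|^2=\|(z'_I)_\sigma-\xi_\sigma\|^2\ge\|\Pi\xi_\sigma-\xi_\sigma\|^2=(1-a_I^2)\|\xi\|^2.$$
Concatenating over folds gives $\|b'\|^2\le\frac43\big(\sum_Ia_I^2\big)\|e\|^2\le\frac13\|e\|^2$. It follows that $\|z'\|^2\le\|e+b'\|^2\le3\|e\|^2$, and hence
$$\|w\|^2=\frac{a_0^2}{1-a_0^2}\|z'\|^2\le4a_0^2\|e\|^2.$$
Permutations within folds fix $w$, so $z\prec e+b'+w$. The vectors $b'$ and $w$ are centered and orthogonal, so $\|b'+w\|\le2\theta\|e\|$. This proves (4), and $z\prec\tilde e$ follows as above. ∎

*Proof of Theorem 4.* (i) By Lemma 2,
$$\|e\|^2\le\|z\|^2-2z^TAz+\|Az\|^2.$$
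By Proposition 1, $-z^TAz\le\|z\|\,\|\Pi(-\xi)\|\le\theta\|z\|^2$ with probability at least $1-\delta$. Given the unordered errors, $\mathbf E\|Az\|^2=s(z)^2\|A\|_F^2\le\kappa\|z\|^2$. So with probability at least $1-3\delta$, both $z\prec\tilde e$ and $s(\tilde e)^2\le(1+\lambda)s(z)^2$ hold. Apply domination to $\phi$ and to $\frac12\Delta^TQ\Delta-\phi$, and use (1).

(ii) The function $\rho(v)=\mathbf{CVaR}^{\Phi(v)}_\gamma(T)$ is sublinear, permutation invariant, and monotone under majorization. Since $e=z-JA\varepsilon$,
$$\rho(\tilde e)\le\rho(z)+\rho(-JA\varepsilon)+\rho(r\|e\|\chi).$$

Put $u_k=k\sqrt{1+\ln(n/k)}$. The expected maximum of $q\ge2$ independent standard normals is at least a constant times $\sqrt{\ln q}$. Splitting $\zeta$ into $k$ blocks therefore gives $L_k(\mathbf E\zeta^\downarrow)\ge c\,u_k$ for $k\le n/2$, with an absolute $c>0$.

Suppose that a centered $v$ satisfies $L_k(\pm v)\le\Lambda u_k$ for $k\le n/2$. Since $L_{n-k}(v)=L_k(-v)$, we get $v\prec(\Lambda/c)\,\mathbf E\zeta^\downarrow$. The ranks of $\zeta$ are independent of $\zeta^\downarrow$, so Jensen's inequality yields
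$$\rho(v)\le(\Lambda/c)\,\mathbf{CVaR}_\gamma(T(G\zeta)).$$
It remains to find $\Lambda$ for the two vectors above.

Let $\bar\omega=h/(1-h)$. Each $(A\varepsilon)_i$ is sub-Gaussian with variance proxy $\nu^2\bar\omega$, so $\mathbf E\exp\big((A\varepsilon)_i^2/(4\nu^2\bar\omega)\big)\le\sqrt2$. With probability at least $1-\delta/2$, these exponentials have average at most $3/\delta$. By Jensen's inequality, any $k$ of the numbers $|(A\varepsilon)_i|$ then sum to at most
$$2\nu k\sqrt{\bar\omega\ln\frac{3n}{k\delta}}.$$
The case $k=n$ controls the centering. So $\Lambda=C\nu\sqrt{\bar\omega\ln(3/\delta)}$ works for $-JA\varepsilon$.

Next, $\mathbf E\|e\|^2\le n\nu^2/(1-h)$, so $\|e\|^2\le2n\nu^2/((1-h)\delta)$ with probability at least $1-\delta/2$. Also $L_k(\pm\chi)\le\sqrt k\le u_k/\sqrt{1+\ln n}$. Using $r\le2\theta_1$ and $\kappa\le h/(1-h)^2$, we find that $\Lambda=C\nu\sqrt h\,(1-h)^{-3/2}/\delta$ works for $r\|e\|\chi$. ∎

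*Proof of Theorem 5.* Let $X$ consist of the centered indicators of $p$ disjoint pairs of rows. Then $h<1/2$, and $\Delta_1$ is the mean error in pair 1 minus the mean error in the unpaired rows. Choose $\mu$ so that $\mu\mathbf 1+X\beta$ equals $\beta_l$ on pair $l$ and zero on the unpaired rows.

Put $q=\lfloor n/(8p)\rfloor$. In model 0, $\varepsilon$ is a uniform arrangement of $q$ entries $+1$, $q$ entries $-1$, and zeros. In model 1, one marked entry $-1$ is changed to $+1$. In each model $\Phi(z)$ is a fixed law, which we call $\Phi^0$ or $\Phi^1$. In model 0, $s(z)^2=2q/(n-1)\le1/(2p)$.

*The models overlap.* The probability that exactly one nonzero error falls in a paired row is at least $\frac{4qp}n(1-\frac{4qp}n)\ge\frac18$. So with probability at least $1/16$ this happens with that error equal to $-1$ in model 0. The same is true with $+1$ in model 1.

Conditionally on these two events, the unpaired errors have the same law. The affected pairs differ only by a unit shift of one $\beta_l$, because $(1,0)=(0,-1)+(1,1)$. Draw $\beta$ uniformly from $\{1,\dots,100\}^p$. The two conditional laws of $y$ are then within total variation $1/100$. Hence every event $\mathcal A$ determined by the data satisfies
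$$P^0(\mathcal A)+P^1(\mathcal A^c)\ge\frac{0.99}{16}>\frac3{50}.\tag{8}$$

*Part (i).* Let $R^i=\mathbf E_{\Phi^i}(\Delta_1)_+^2$, and couple the two models through the marked entry. The mean error in the unpaired rows is at most $1/(3p)$ in absolute value.

If the marked entry is in a paired row, the loss cannot decrease. With probability at least $\frac2n\cdot\frac34$, it is in pair 1 with a zero partner, and then the loss rises by at least $1/6$. If it is unpaired, $\Delta_1$ falls by at most $8/(3n)$. Since $\mathbf E_{\Phi^0}|\Delta_1|\le\frac1{4p}+\frac1{3p}$ and $p\ge25$,
$$R^1-R^0\ge\frac1{4n}-\frac{16}{3n}\cdot\frac7{12p}\ge\frac1{8n}.$$
In model 0, this is at least $\frac p{4n}s(z)^2$. Apply (8) to the event that the reported bound is at least $R^1$. This event has probability at least $1/50$ under $P^0$, and hence in model 0 for some $\beta$.

*Part (ii).* Let $a^i\in\mathbf Z^p$ list the sums of the errors over the pairs in model $i$. On pair $l$, $X\Delta$ equals $a^0_l/2$ in model 0 and $a^1_l/2-2/n$ in model 1. Under any coupling, integrality gives
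$$\mathbf E\|a^1-a^0\|^2\ge\mathbf E\sum_l(a^1_l-a^0_l)=\frac{4p}n.$$
Since $n\ge200$,
$$d_2(\Phi^0,\Phi^1)\ge\sqrt{2p/n}-2\sqrt{2p}/n\ge\sqrt{p/n}.$$
Apply (8) to the event that the ball contains $\Phi^1$. By validity in both models, the ball contains both laws with $P^0$-probability at least $1/50$. Its radius is then at least $\frac12\sqrt{p/n}\ge p\,s(z)/\sqrt{2n}$. As before, the conclusion holds in model 0 for some $\beta$. ∎
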